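# A Direct Convergence Proof for Decomposition Techniques in Multilayer Perceptron Training

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the batch training of a perceptron with one hidden layer, a continuously differentiable activation function, and a linear output, where the squared error is augmented with a positive quadratic penalty on all weights. Grippo, Manno, and Sciandrone introduced a general decomposition model for this problem. They proved that its limit points are stationary if the error never increases, every block is selected at bounded intervals, and both the selected partial gradients and the changes in the input weights tend to zero. We give a short proof of their theorem, with the same assumptions and all of its conclusions. Once the working set is represented by a projection, the theorem follows from two inequalities, with no auxiliary lemma, extraction of subsequences, or argument by contradiction. The convergence of their specific algorithm is then obtained from a direct estimate for the Armijo line search.**

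***Index Terms*— Armijo line search, block decomposition, global convergence, multilayer perceptrons (MLPs).**

## I. Introduction

MULTILAYER perceptrons (MLPs) with a linear output unit have two kinds of parameters. The regularized squared error is a strongly convex quadratic function of the output weights $\lambda$, whereas it is in general nonconvex in the input weights $w$. Extreme learning machines [6] use this structure by fixing $w$ at random and solving for $\lambda$. Decomposition methods adjust both vectors, a few blocks at a time.

Convergence conditions for nonconvex block descent methods can be found in [5] and [10], and an application to radial basis function networks is given in [3]. For MLPs, Grippo, Manno, and Sciandrone [4] proposed a decomposition algorithm model (DAM) that allows variable working sets and inexact minimizations. Their main theorem [4, Proposition 1] establishes its convergence, and they apply it to a specific scheme called DEC. Palagi and Seccia [9] later studied a cyclic, layerwise scheme for deep networks, relying on the line search analysis of [4].

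The only proof of the theorem on DAM that we know is the original one [4, Appendix A]. It begins with two lemmas, one based on the partial Hessian of a fixed working set and one on shifted subsequences. Two arguments by contradiction, each passing to a subsequence with a constant working set, show that the steps in $\lambda$ and in $w$ vanish. A third, with separate cases for $\lambda$ and $w$, gives stationarity.

In this paper, we show that these constructions can be avoided. We project the gradient onto the current working set and take the norm. This single residual is defined at every iteration and tends to zero along the whole sequence, so the working set never has to be held constant. One inequality then bounds the step in $\lambda$, and another bounds the entire gradient.

The ingredients are classical, and our contribution is the simpler proof. The use of strong convexity to control the output weights comes from [4]. The second inequality is a block form of an argument of Ortega and Rheinboldt for uniformly linearly independent directions [8, Ch. 14]. Related estimates over a cycle of updates are used under Lipschitz assumptions (see [2], [7]). The study of line searches through a modulus of continuity can also be found in [8, Ch. 14]. No result from these works is assumed here.

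Section II fixes the notation. Section III states the model and the main theorem, and Section IV treats Algorithm DEC. Section V contains some final remarks. The complete proof of the main theorem is in Appendix A, and the line search estimate, which is needed only for DEC, is proved in Appendix B.

## II. Notation and Preliminaries

Let $\|\cdot\|$ be the Euclidean norm. Consider a network with $N$ hidden units, activation function $g\in C^1(R)$, output weights $\lambda\in R^N$, and input weights $w=(w_1,\ldots,w_N)$, where each $w_j\in R^n$ includes a threshold. Given training pairs $(x^p,y^p)\in R^n\times R$ for $p=1,\ldots,P$, and parameters $\tau_\lambda,\tau_w>0$, the error at $z=(\lambda,w)$ is

$$E(z)=\frac12\sum_{p=1}^P\Big(\sum_{j=1}^N\lambda_j\,g(w_j^Tx^p)-y^p\Big)^2+\frac{\tau_\lambda}{2}\|\lambda\|^2+\frac{\tau_w}{2}\|w\|^2. \tag{1}$$

The function $E$ is continuously differentiable. Because of the penalties, the level set

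$$\mathcal L_0=\{z: E(z)\le E(z^0)\}$$

of any starting point $z^0$ is compact. We denote its diameter by $D$.

If $z=(\lambda,w)$ and $u=(\mu,w)$ have the same input weights, then

$$\frac{\tau_\lambda}{2}\|z-u\|^2\le E(z)-E(u)-\nabla E(u)^T(z-u). \tag{2}$$

Indeed, expanding the squares in (1) shows that the right side exceeds the left side by $\frac12\sum_p\big(\sum_j(\lambda_j-\mu_j)g(w_j^Tx^p)\big)^2$.

## III. Algorithm Model and Main Result

We recall the model of [4], writing

$$z^k=(\lambda^k,w^k),\qquad u^k=(\lambda^{k+1},w^k)$$

for the current point and the intermediate point of iteration $k$.

> **Algorithm 1** Decomposition Algorithm Model (DAM)
>
> Choose $z^0$. For $k=0,1,\ldots$, until a stopping test is met, select two possibly empty sets $J^k,L^k\subseteq\{1,\ldots,N\}$ and proceed as follows.
>
> **Step 1.** Pass from $z^k$ to $u^k$, changing only the weights $\lambda_j$ with $j\in J^k$.
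>
> **Step 2.** Pass from $u^k$ to $z^{k+1}$, changing only the vectors $w_j$ with $j\in L^k$.

We call each $\lambda_j$ and each $w_j$ a *block*. The blocks indexed by $J^k$ and $L^k$, respectively, are *selected* at iteration $k$. The updates may be computed by any method that meets the following three conditions of [4].

*Condition 1:* There is an integer $M>0$ such that, for every $k\ge0$, each block is selected in at least one of the iterations $k,\ldots,k+M$. ■

*Condition 2:* The inequality $E(u^k)\le E(z^k)$ holds for all $k$. For each $j$, we have $\nabla_{\lambda_j}E(u^k)\to0$ along every infinite set of iterations with $j\in J^k$. ■

*Condition 3:* The inequality $E(z^{k+1})\le E(u^k)$ holds for all $k$. For each $j$, we have $w_j^{k+1}-w_j^k\to0$ and $\nabla_{w_j}E(u^k)\to0$ along every infinite set of iterations with $j\in L^k$. ■

The main theorem of [4] is the following statement, whose new proof is given in Appendix A.

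*Proposition 1:* Let $E$ be as in Section II, and let $\{z^k\}$ be an infinite sequence produced by DAM under Conditions 1–3. Then:

1) $\{z^k\}$ has at least one limit point;
2) $\{E(z^k)\}$ is convergent;
3) $\|\lambda^{k+1}-\lambda^k\|\to0$;
4) $\|w^{k+1}-w^k\|\to0$;
5) $\nabla E(z^k)\to0$, and so all limit points of $\{z^k\}$ are stationary for $E$. ■

## IV. Decomposition Algorithm With Line Search

Algorithm DEC enforces Condition 3 by means of Armijo's rule [1]. For a point $u$ and an index $j$, let $d_j(u)$ be the vector whose $w_j$ block is $-\nabla_{w_j}E(u)$ and whose other blocks are zero.

> **Algorithm 2** Armijo Line Search
>
> Fix $a>0$ and $\gamma,\delta\in(0,1)$. Given $u$ and $d=d_j(u)\ne0$, return the first number $\alpha$ among $a,a\delta,a\delta^2,\ldots$ for which
> $$E(u+\alpha d)\le E(u)-\gamma\alpha\|d\|^2. \tag{3}$$

Let $B$ be the compact set of points within distance $a\max_{\mathcal L_0}\|\nabla E\|$ of $\mathcal L_0$. It contains $u+t\,d_j(u)$ whenever $u\in\mathcal L_0$ and $0\le t\le a$. The function

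$$\omega(t)=\max\{\|\nabla E(z)-\nabla E(z')\|:\ z,z'\in B,\ \|z-z'\|\le t\}$$

is nondecreasing, and $\omega(t)\to0$ as $t\to0$ by uniform continuity. The next estimate, proved in Appendix B, concerns a single line search. It takes the place of the asymptotic result [4, Proposition 2].

*Proposition 2:* If $u\in\mathcal L_0$ and $d=d_j(u)\neq0$, then Algorithm 2 terminates, and the length $s=\alpha\|d\|$ of its step satisfies

$$\frac{\gamma}{a}s^2\le E(u)-E(u+\alpha d),\qquad \|d\|\le\frac sa+\frac{\omega(s/\delta)}{1-\gamma}. \tag{4}$$

■

Algorithm DEC is an instance of DAM that repeats a fixed cycle of working sets. The first iteration of a cycle selects all output weights and no input weights. Each later iteration selects at most one output weight and at most one input block, and every $w_j$ is selected during the cycle. This description covers both the listing of DEC in [4] and the accompanying discussion, which group the updates into iterations in slightly different ways.

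> **Algorithm 3** Iteration $k$ of DEC
>
> The constants $\xi\in[0,1)$, $\theta\in(0,1)$, and $\tau>0$ are fixed.
>
> **Step A.** At the start of a cycle, find $\lambda^{k+1}$ with $E(u^k)\le E(z^k)$ and $\|\nabla_\lambda E(u^k)\|\le(\xi)^k$. At the other iterations, minimize $E$ exactly in the selected output weight, if there is one.
>
> **Step B.** If $L^k=\emptyset$, set $z^{k+1}=u^k$. If $L^k=\{j\}$, let $d^k=d_j(u^k)$. When $\|d^k\|\le(\theta)^k$, again set $z^{k+1}=u^k$. Otherwise:
>
> (i) compute $\alpha_k$ by Algorithm 2, and put $v^k=u^k+\alpha_kd^k$;
>
> (ii) choose any $\hat z^k$ that differs from $u^k$ only in $w_j$ and satisfies $E(\hat z^k)\le E(v^k)$;
>
> (iii) set $z^{k+1}=\hat z^k$ if $\tau\|\hat z^k-u^k\|^2\le E(u^k)-E(\hat z^k)$, and set $z^{k+1}=v^k$ if not.

We can now recover [4, Proposition 3].

*Proposition 3:* Let $E$ be as in Section II. Every infinite sequence produced by DEC satisfies assertions 1)–5) of Proposition 1.

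*Proof:* Condition 1 holds because each cycle selects every block, and Condition 2 is enforced by Step A. Step B does not increase $E$ either. Hence $u^k\in\mathcal L_0$ and, since $E$ is bounded below, $\Delta_k=E(z^k)-E(z^{k+1})\to0$. Put $\sigma_k=\sqrt{a\Delta_k/\gamma}$.

Let $L^k=\{j\}$. If the line search is performed, then $E(u^k)-E(v^k)\le\Delta_k$, and the first inequality in (4) gives $\|v^k-u^k\|\le\sigma_k$. The test in (iii) and the second inequality in (4) then yield

$$\|w_j^{k+1}-w_j^k\|\le\max\big\{\sigma_k,\sqrt{\Delta_k/\tau}\big\},$$

$$\|\nabla_{w_j}E(u^k)\|\le(\theta)^k+\frac{\sigma_k}{a}+\frac{\omega(\sigma_k/\delta)}{1-\gamma}.$$

Both bounds also hold if the line search is skipped. Their right sides tend to zero, so Condition 3 holds and Proposition 1 applies. ■

## V. Conclusion

We have derived the convergence theorem for DAM from two inequalities that are valid at every iteration, and the convergence of DEC from one further estimate on the line search. No Lipschitz condition on the gradient is required.

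The proofs use only the continuous differentiability of $E$, the compactness of $\mathcal L_0$, and inequality (2). They therefore apply to any objective with these three properties and any finite partition of $w$ into blocks. One example is the squared error of a network with several hidden layers, $C^1$ activations, a linear output, and a positive quadratic penalty on all weights.

## Appendix A

*Proof of Proposition 1:* Let $\Pi_k$ be the orthogonal projection that keeps the blocks selected at iteration $k$ and sets the others to zero. Define

$$r_k=\|\Pi_k\nabla E(u^k)\|.$$

Each of the finitely many blocks of $\Pi_k\nabla E(u^k)$ and of $w^{k+1}-w^k$ is zero when it is not selected. By Conditions 2 and 3, it tends to zero along the iterations where it is selected. Thus $r_k\to0$, and 4) holds.

Since $E(z^{k+1})\le E(u^k)\le E(z^k)$, all the points $z^k$ and $u^k$ lie in the compact set $\mathcal L_0$, and $\{E(z^k)\}$ is monotone and bounded. This gives 1) and 2).

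The vector $z^k-u^k$ is fixed by $\Pi_k$ and has norm at most $D$, so $|\nabla E(u^k)^T(z^k-u^k)|\le Dr_k$. By (2),

$$\frac{\tau_\lambda}{2}\|\lambda^{k+1}-\lambda^k\|^2\le E(z^k)-E(z^{k+1})+Dr_k\to0, \tag{5}$$

which gives 3).

By Condition 1, every block is kept by at least one of $\Pi_k,\ldots,\Pi_{k+M}$. Therefore

$$\|\nabla E(z^k)\|\le\sum_{i=0}^M\|\Pi_{k+i}\nabla E(z^k)\|\le\sum_{i=0}^M\Big(r_{k+i}+\|\nabla E(z^k)-\nabla E(u^{k+i})\|\Big). \tag{6}$$

For each fixed $i$, the difference $u^{k+i}-z^k$ is a sum of $i+1$ steps in $\lambda$ and $i$ steps in $w$, so it tends to zero by 3) and 4). As $\nabla E$ is uniformly continuous on $\mathcal L_0$, the right side of (6) tends to zero. This gives 5). ■

## Appendix B

*Proof of Proposition 2:* Suppose that a trial value $t\in(0,a]$ fails test (3). Since $\nabla E(u)^Td=-\|d\|^2$, the mean value theorem gives some $t'\in(0,t)$ with

$$-\gamma\|d\|^2<\frac{E(u+td)-E(u)}{t}=\nabla E(u+t'd)^Td\le-\|d\|^2+\|d\|\,\omega(t\|d\|).$$

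Every rejected value therefore satisfies

$$(1-\gamma)\|d\|<\omega(t\|d\|). \tag{7}$$

The right side tends to zero with $t$, so all sufficiently small values are accepted and the search terminates.

The first inequality in (4) follows from (3) and $\alpha\le a$. For the second, either $\alpha=a$, in which case $\|d\|=s/a$, or the value $t=\alpha/\delta$ was rejected, in which case (7) gives $\|d\|<\omega(s/\delta)/(1-\gamma)$. ■
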